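\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pp}{\mathcal{P}_{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Iteration Lower Bounds for Projection Methods in\\ Quadratic Sum-Of-Squares Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection methods for Sum-Of-Squares (SOS) regression, including the lifting-free method of Machado, Drummond, and Jones, alternate eigenvalue computations with coefficient matching. Classical lower bounds do not apply to this problem, because its constraint matrix is fixed and has orthogonal rows. We prove lower bounds for that matrix. For every $N$ we construct an SOS quartic in $O(N)$ variables that is hard for all methods which start from the data and diagonal matrices and use linear combinations, matrix products, spectral functions, and $N$ rounds of coefficient matching. Their residual is at least $R/(16(N+2))$, where $R$ is the least Frobenius norm of a positive semidefinite Gram matrix, and $5R/(N+2)$ is attainable. For two narrower classes, a worst-case residual of order $1/N$ is forced at every fixed size with degree at least four and at least four homogeneous variables, hence already for $10\times10$ matrices. These are the lifting-free method with any fixed strongly convex penalty and any momentum in $[0,1]$, and nonexpansive splitting schemes with data-independent parameters.
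\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a polynomial to data under a Sum-Of-Squares (SOS) constraint is a basic way to learn a nonnegative model. It leads to the quadratic SOS program
\begin{equation}
\min_{p,\,X}\quad \tfrac12\ip{p-f}{Q(p-f)}
\qquad\text{s.t.}\qquad p=\A(X):=z^\top Xz,\quad X\succeq0.
\tag{P}\label{P}
\end{equation}
After homogenization, $p$ and $f$ are forms of degree $2d$ in $n$ variables, and $z$ lists the monomials of degree $d$. The matrix $Q\succ0$ comes from the sample points, and $f$ is the unconstrained least-squares fit.

We consider noise-free data, for which $f$ is SOS. A \emph{Gram matrix} of $f$ is a matrix $X\succeq0$ with $\A(X)=f$, and $R(f)$ denotes the least Frobenius norm of one. The \emph{residual} of $X\succeq0$ is $\|\A(X)-f\|$. For fixed $Q$, its square is comparable to the objective error of the feasible pair $(\A(X),X)$. For an infeasible pair $(p,X)$, the residual is at most $\|\A(X)-p\|+\|p-f\|$. A residual of order $1/N$ therefore rules out having both constraint violation $o(1/N)$ and objective error $o(1/N^2)$.

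Machado, Drummond, and Jones \cite{MDJ} add the penalty $\frac\rho2\|X\|^2$ and apply an accelerated gradient method to the dual. Problem \eqref{P} is their benchmark. For fixed $\rho$, they bound the constraint violation after $N$ iterations by $O(1/N)$ and the objective error by $O(1/N)+O(\rho)$. They suggest other first-order methods, a varying $\rho$, and warm starts as routes to faster convergence.

There is reason to hope for large gains. The matrix $\A\A^*$ is diagonal \cite{HM,ZFP}, with entries between $1$ and $6$ for quartics. Projections onto both constraint sets are explicit, and when $Q=I$ an adversary controls only $f$. We show that this structure does not improve the worst-case order of convergence.

\textbf{Main Contributions.}
\begin{enumerate}
\item For quartics in $n\ge112(N+2)$ variables, the best worst-case residual of an $N$-round \emph{spectral method} lies between $R(f)/(16(N+2))$ and $5R(f)/(N+2)$ (Theorem~\ref{thm:main}). This class (Definition~\ref{def:spectral}) allows arbitrary adaptive coefficients. For sign-invariant $Q$, such as $Q=I$, it contains the method of \cite{MDJ} with any schedule of $\rho$, ADMM, and quasi-Newton and Newton--CG methods.
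\item For fixed $n\ge4$ and $d\ge2$, a rule that is $\Lambda$-Lipschitz in $f$ has worst-case residual $\Omega(1/\Lambda)$, and the regularization of \cite{MDJ} attains this order (Theorem~\ref{thm:stable}). Nonexpansive splitting schemes with data-independent parameters consequently have optimal rate $\Theta(1/N)$ at these sizes (Corollary~\ref{cor:split}).
\item At the same sizes, the method of \cite{MDJ} has worst-case residual $\Omega(1/N)$ for every $Q$ and every fixed strongly convex penalty, even if a constant $\rho$ and momentum coefficients in $[0,1]$ are tuned to the instance. Its $O(\rho)$ bias is also sharp (Theorem~\ref{thm:dual}).
\end{enumerate}
As usual for such bounds, the hard instance depends on $N$, $\Lambda$, or $\rho$.

\textbf{Related Work.} Lower bounds of order $1/N$ are known for linear equations \cite{Nem}, affinely constrained problems \cite{OX}, and fixed-point iterations \cite{PR}. They choose the matrix or operator adversarially, in a dimension that grows with $N$, so they do not cover \eqref{P}. We borrow their idea of a chain along which information advances one link per iteration. To our knowledge, no such bound was known for the map $\A$ itself.

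The propagation of supports in Section~\ref{sec:spectral} is the support extension and block closure of TSSOS \cite{WML}, and is related to the invariant subspaces of \cite{PP}. Those works use it to shrink a program, whereas we use it to limit an algorithm. The locally undetectable sign change is in the spirit of \cite{CFI}.

Delzell \cite{Del} showed that universal SOS representations of quartics must be discontinuous at $(x^2+y^2)^2$. Section~\ref{sec:fixed} starts from this form. The new point is that the jump survives an error proportional to the distance between the data, which is what produces the rate $1/N$. Error bounds for individual semidefinite systems are given in \cite{Stu}, and slow regions of first-order solvers in parametrized conic programs are studied in \cite{KY}. Our upper bounds are applications of known results \cite{BT,DGN,Lie,Nes}.

\textbf{Paper Structure.} Section~\ref{sec:methods} defines the methods and records attainable rates. Section~\ref{sec:spectral} treats all spectral methods. Section~\ref{sec:fixed} treats programs of fixed size. Section~\ref{sec:conclusion} concludes.

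\textbf{Notation.} Forms carry the Euclidean inner product of their coefficient vectors, and matrices the Frobenius inner product. Linear maps, including $Q$, carry the operator norm. Matrices are indexed by monomials $e,e'$ of degree $d$, and $(\A^*p)_{e,e'}$ is the coefficient of $ee'$ in $p$. The diagonal entry of $\A\A^*$ at a monomial counts its ordered factorizations $ee'$. Hence $\|\A\|\ge1$, the pseudoinverse satisfies $\|\A^\dagger\|\le1$, and $\|\A\|^2\le6$ when $d=2$. The projection onto the positive semidefinite cone is $\Pp$. A monomial is \emph{even} if all its exponents are even.

\section{Projection Methods for Quadratic SOS Programs}\label{sec:methods}

\textbf{The Lifting-Free Iteration.} Let $\Psi$ be continuous and $1$-strongly convex on the positive semidefinite cone. Add $\rho\Psi(X)$ to the objective of \eqref{P}, and call the minimizing matrix $X_\rho$. Write the multiplier of the equality constraint as $\rho\mu$. The Lagrangian is minimized at $p=f-\rho Q^{-1}\mu$ and
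\[
X(\mu)=\argmin_{X\succeq0}\ \Psi(X)-\ip{\mu}{\A(X)}.
\]
The dual function, divided by $-\rho$, is
\[
G(\mu)=\tfrac\rho2\ip{\mu}{Q^{-1}\mu}-\ip{\mu}{f}
+\max_{X\succeq0}\bigl\{\ip{\mu}{\A(X)}-\Psi(X)\bigr\}.
\]
Strong convexity of $\Psi$ and the optimality conditions give
\begin{gather}
\|X(\mu)-X(\mu')\|^2\le\ip{\mu-\mu'}{\A(X(\mu))-\A(X(\mu'))},\label{eq:mono}\\
X_\rho=X(\mu^\star),\qquad \mu^\star=\argmin G=Q\bigl(f-\A(X_\rho)\bigr)/\rho.\label{eq:kkt}
\end{gather}
The function $G$ is convex and $L$-smooth, with $L=\rho\|Q^{-1}\|+\|\A\|^2$. Inserting a Gram matrix $X^\star$ of $f$ into the maximum shows that
\begin{equation}\label{eq:gap}
G(0)-\min G\le\Psi(X^\star)-\min\Psi.
\end{equation}
Starting from $\mu_{-1}=\mu_0=0$, consider
\begin{equation}\label{eq:iter}
\nu_k=\mu_k+\beta_k(\mu_k-\mu_{k-1}),\qquad
\mu_{k+1}=\nu_k-\tfrac1L\nabla G(\nu_k),\qquad \beta_k\in[0,1].
\end{equation}
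The algorithm of \cite{MDJ} is the case $\Psi=\frac12\|\cdot\|^2$, where $X(\mu)=\Pp(\A^*\mu)$, with Nesterov's $\beta_k$ and with $\beta_k=0$ at restarts. The hypotheses of its analysis hold for \eqref{P}, since $(\A(I),I)$ is a Slater point and $\A\A^*$ is invertible.

\textbf{Spectral Methods.} Call a linear map on forms \emph{sign-invariant} if it commutes with every substitution $x_i\mapsto-x_i$. Equivalently, it sends each monomial to a combination of monomials with the same exponents modulo $2$. Diagonal maps are sign-invariant. So is the matrix $Q$ of a regression whose set of sample points is symmetric under coordinate sign changes.

\begin{definition}\label{def:spectral}
A \emph{spectral method} stores forms and matrices. It starts with $f$ and any diagonal matrices. At no cost, it may
\begin{enumerate}
\item take linear combinations of stored forms, or of stored matrices, with arbitrary real coefficients;
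\item multiply stored matrices;
\item apply $\A^*$, or any sign-invariant map, to a stored form.
\end{enumerate}
In one \emph{round} it applies $\A$ simultaneously to any number of stored matrices. Its output is a stored positive semidefinite matrix.
\end{definition}

The coefficients may depend on $f$ in any way. Every spectral function of a symmetric matrix is a polynomial in that matrix, so $\Pp$, inverses, exponentials, and spectral projectors are free. Diagonal matrices allow the monomial basis to be rescaled or pruned.

For sign-invariant $Q$, a step of \eqref{eq:iter} costs one round. This remains true with varying $\rho$, line searches, and warm starts from earlier iterates. The linear solve in ADMM also costs one round, because
\[
(I+\tau\A^*Q\A)^{-1}=I-\A^*(\tau^{-1}Q^{-1}+\A\A^*)^{-1}\A.
\]
Anderson acceleration, and BFGS with a diagonal initial matrix, use only free operations beyond these steps. The standard generalized derivative of $\Pp$ sends $H$ to a linear combination of the products $E_iHE_j$, where the $E_i$ are spectral projectors. Thus Newton--CG costs one round per gradient or CG step. Dense random starting points and direct solution of Newton systems lie outside the class.

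The following rates are the targets for our lower bounds.

\begin{proposition}\label{prop:upper}
Let $Q=I$ and $\Psi=\frac12\|\cdot\|^2$. Let $f$ be SOS, and write $R=R(f)$.
\begin{enumerate}
\item[(a)] A spectral method with $N$ rounds has residual at most $2\|\A\|R/(N+2)$.
\item[(b)] The matrix $X_\rho$ has residual at most $\sqrt\rho\,R$ and is $1/(2\sqrt\rho)$-Lipschitz in $f$.
\item[(c)] For $N\ge2$, put $s=2(\log N)/N$, $\rho=\|\A\|^2s^2/(1-s^2)$, and $\beta_k=(1-s)/(1+s)$. Then $X(\mu_N)$ has residual at most $\|\A\|R(2+3\log N)/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply FISTA to $\frac12\|\A(X)-f\|^2$ over $X\succeq0$, starting at $0$. Its $k$th iterate has value at most $2\|\A\|^2R^2/(k+1)^2$ \cite[Theorem 4.4]{BT}. The first iterate needs no round, so we may take $k=N+1$.

(b) Comparing $X_\rho$ with a least-norm Gram matrix gives the residual bound. For two data with difference $\Delta f$, \eqref{eq:mono} and \eqref{eq:kkt} give
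\[
\rho\|\Delta X\|^2\le\ip{\Delta f-\A(\Delta X)}{\A(\Delta X)}\le\tfrac14\|\Delta f\|^2.
\]

(c) This is the double smoothing argument of \cite{DGN}. The function $G$ is $\rho$-strongly convex and $\rho/L=s^2$. The constant-momentum bound \cite[Section 2.2]{Nes} and \eqref{eq:gap} give
\[
G(\mu_N)-\min G\le(1-s)^N\bigl(G(0)-\min G+\tfrac\rho2\|\mu^\star\|^2\bigr)\le R^2/N^2.
\]
Since $\frac12\|\Pp(\cdot)\|^2$ is convex and $1$-smooth, the left side is at least $\frac12\|X(\mu_N)-X_\rho\|^2$. Finally, $s\le2/\mathrm e$ implies $\sqrt\rho\le3\|\A\|(\log N)/N$. Combine these bounds with (b).
\end{proof}

\section{A Lower Bound for All Spectral Methods}\label{sec:spectral}

In this section $d=2$. The proof has three steps:
\begin{enumerate}
\item Build a sum of squares whose cross terms telescope along a chain.
\item Show that a round exposes at most one new link at each end.
\item Change a sign at one end. The result is far from the SOS cone, but the change has no effect on residuals until the two ends meet.
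\end{enumerate}

\subsection{A Telescoping Sum of Squares}

Fix $N\ge0$ and put $K=2N+3$. Let $q$ be the least power of two exceeding $7K$, so that $q\le14K$. Let $\Gamma$ be a vector space over $\mathbb F_2$ with $q$ elements. We use $4q\le112(N+2)$ \emph{active} variables $x_{i,g}$, where $1\le i\le4$ and $g\in\Gamma$. Any further variables will not occur in $f$.

Put $I_j=\{1,2\}$ for odd $j$ and $I_j=\{1,3\}$ for even $j$. Define $c^0,\dots,c^K\in\Gamma^4$ by $c^0=0$ and
\[
c^j_i=c^{j-1}_i+\delta_j\quad(i\in I_j),\qquad c^j_i=c^{j-1}_i\quad(i\notin I_j).
\]
Choose $\delta_1,\dots,\delta_K\in\Gamma$ successively so that, for each $1\le i\le l\le4$,
\begin{equation}\label{eq:generic}
\text{the elements } c^{j-1}_i+c^{j-1}_l+\delta_j\quad(1\le j\le K)\quad\text{are nonzero and distinct.}
\end{equation}
The four conditions with $i=l$ coincide. Hence at most $7j<q$ values are forbidden at step $j$, and the choice is possible.

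Define the monomials
\[
m_{j,g}=\prod_{i=1}^4x_{i,g+c^j_i},\qquad
a_{j,g}=\prod_{i\in I_j}x_{i,g+c^{j-1}_i},\qquad
b_{j,g}=\prod_{i\notin I_j}x_{i,g+c^{j-1}_i},
\]
where $0\le j\le K$ for $m_{j,g}$ and $1\le j\le K$ for the other two. We call $m_{j,g}$ a \emph{link of level $j$}. The links of one level partition the active variables.

For each of the $q/2$ pairs $\{g,g'\}$ with $g'=g+\delta_j$, the set
\[
\{a,a',b,b'\}=\{a_{j,g},a_{j,g'},b_{j,g},b_{j,g'}\}
\]
is a \emph{cell of step $j$}. Its mixed products are links:
\begin{equation}\label{eq:cell}
ab=m_{j-1,g},\qquad a'b'=m_{j-1,g'},\qquad a'b=m_{j,g},\qquad ab'=m_{j,g'}.
\end{equation}
We call $aa'$ and $bb'$ \emph{ties}. Every link and every tie is a product of four distinct variables.

Set $P_j=\sum_g m_{j,g}$ and $U=\sum_{\rm cells}[(a-a')^2+(b-b')^2]$. By \eqref{eq:cell}, the products $(a-a')(b-b')$ of step $j$ sum to $P_{j-1}-P_j$. Our instance and its twin are
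\begin{equation}\label{eq:f}
f=\sum_{\rm cells}(a-a'+b-b')^2=U+2P_0-2P_K,\qquad f^-=U-2P_0-2P_K.
\end{equation}

A link or tie has three \emph{splittings} into two quadratic monomials. Let $\mathcal G$ be the graph on quadratic monomials whose edges are all these splittings.

\begin{lemma}\label{lem:graph}
The $(K+1)q$ links and the $Kq$ ties are distinct. The $Kq/2$ cells are distinct components of $\mathcal G$, and each is a complete graph. Every other component is a single edge or a single vertex.
\end{lemma}

\begin{proof}
We add the monomials step by step. The links of level $0$ give $3q$ disjoint edges.

For a cell of step $j$, call a product of one variable of $ab$ and one variable of $a'b'$ \emph{crossing}. A cell has sixteen crossing products. A crossing product $x_{i,g_1}x_{l,g_2}$ satisfies $g_1+g_2=c_i^{j-1}+c_l^{j-1}+\delta_j$. By \eqref{eq:generic}, it is not crossing at any other step and does not divide a link of level $0$. Different cells of one step involve disjoint sets of variables.

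Assume inductively that, before step $j$, every nonisolated vertex divides a link of level $0$ or was crossing at an earlier step. Assume also that $\{a,b\}$ and $\{a',b'\}$ are components for every cell of step $j$. Both statements hold for $j=1$.

Step $j$ adds the monomials $aa'$, $bb'$, $a'b$, and $ab'$ for each cell. Their displayed splittings complete the two existing edges to a complete graph on the cell. Their eight other splittings use each of the sixteen crossing products exactly once. These vertices were isolated, so we obtain eight new single-edge components. In particular, the added monomials are new and distinct.

Finally, $I_{j+1}$ is neither $I_j$ nor its complement. Hence the splitting $\{a_{j+1,g},b_{j+1,g}\}$ of $m_{j,g}$ is one of the new single edges. This completes the induction.
\end{proof}

\begin{lemma}\label{lem:far}
Every SOS quartic $p$ satisfies
\[
\|p-f^-\|\ge\frac{\max\{R(f),\|f\|\}}{16(N+2)}.
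\]
\end{lemma}

\begin{proof}
Let $\omega$ be the sum of all links, all ties, and all even quartic monomials in the active variables. A product $ee'$ of quadratic monomials is even exactly when $e=e'$ or both are squares of variables. By Lemma~\ref{lem:graph}, $\A^*\omega$ is therefore block diagonal, with all-ones blocks and zero blocks. One block consists of the squares of the active variables, and the others are components of $\mathcal G$. Thus $\A^*\omega\succeq0$, and $\ip{\omega}{p}\ge0$.

Every monomial of $f^-$ occurs in $\omega$, so $\ip{\omega}{f^-}=f^-(1,\dots,1)=-4q$. Also
\[
\|\omega\|^2=2q(4q+1)+(2K+1)q\le115Kq,
\]
because $q\le14K$ and $K\ge3$. Hence $\|p-f^-\|\ge4q/\sqrt{115Kq}$.

The Gram matrix given by \eqref{eq:f} consists of $Kq/2$ disjoint $4\times4$ blocks with entries $\pm1$. Therefore $R(f)^2\le8Kq$. Counting even monomials, ties, and links gives $\|f\|^2=2Kq+4Kq+8q\le\frac{26}3Kq$. Since $115\cdot\frac{26}3<32^2$,
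\[
\frac{\|p-f^-\|}{\max\{R(f),\|f\|\}}\ge\frac4{32K}\ge\frac1{16(N+2)}.\qedhere
\]
\end{proof}

\subsection{Propagation of Supports}

For $0\le k\le N+1$, let $\mathcal S_k$ be the span of all even quartic monomials, all ties, and the links of levels $j\le k$ and $j\ge K-k$. Join two quadratic monomials when their product lies in $\mathcal S_k$, and call the connected components \emph{$k$-blocks}. Let $\mathcal B_k$ be the algebra of matrices that are block diagonal for this partition.

The ties of a cell are always present. A cell of step $j$ is therefore connected as soon as level $j-1$ or level $j$ is present. By Lemma~\ref{lem:graph}, each $k$-block is one of the following:
\begin{enumerate}
\item[(B1)] the set of all squares of variables, or a single monomial;
\item[(B2)] a pair whose product is a link or tie in $\mathcal S_k$;
\item[(B3)] a cell of step $j$, where $j\le k+1$ or $j\ge K-k$.
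\end{enumerate}

\begin{lemma}\label{lem:support}
After $k\le N$ rounds on $f$, all forms stored by a spectral method lie in $\mathcal S_k$, and all stored matrices lie in $\mathcal B_k$.
\end{lemma}

\begin{proof}
We have $f\in\mathcal S_0$, and $\mathcal B_0$ contains the diagonal matrices. A sign-invariant map preserves the span of the even monomials. It can only rescale a product of four distinct variables, since no other quartic monomial has the same exponents modulo $2$. Thus it preserves $\mathcal S_k$. By definition $\A^*\mathcal S_k\subseteq\mathcal B_k$, and $\mathcal B_k$ is an algebra. Hence the free operations preserve the claim. The list (B1)--(B3) and \eqref{eq:cell} give $\A(\mathcal B_k)\subseteq\mathcal S_{k+1}$, which accounts for a round.
\end{proof}

\subsection{An Undetectable Change of Sign}

Let $\sigma$ be the isometry of $\mathcal S_{N+1}$ that negates the links of levels $j\le N+1$ and fixes all other monomials. Then $\sigma f=f^-$.

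\begin{lemma}\label{lem:gauge}
There is a diagonal matrix $E$ with entries $\pm1$ such that
\[
\A(EXE)=\sigma\A(X)\quad(X\in\mathcal B_N),\qquad
\A^*(\sigma p)=E(\A^*p)E\quad(p\in\mathcal S_N).
\]
\end{lemma}

\begin{proof}
It suffices to arrange that $\sigma(ee')=E_{e,e}E_{e',e'}\,ee'$ whenever $e$ and $e'$ lie in the same $N$-block. This can be done one block at a time.

On blocks (B1), use $+1$. On a block (B2), use opposite signs if its product is negated, and equal signs otherwise. A block (B3) has step $j\le N+1$ or $j\ge N+3$. In the first case all four of its links are negated, and we use $-1$ on $a,a'$ and $+1$ on $b,b'$. In the second case none is negated, and we use $+1$. The cells of step $N+2$, where no choice would work, are not $N$-blocks.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal Rate of Spectral Methods]\label{thm:main}
Let $d=2$, $N\ge0$, and $n\ge112(N+2)$. There is a nonzero SOS form $f$ such that the output $X$ of every spectral method with $N$ rounds satisfies
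\[
\|\A(X)-f\|\ge\frac{\max\{R(f),\|f\|\}}{16(N+2)}.
\]
Conversely, one spectral method with $N$ rounds has residual at most $5R(f)/(N+2)$ on every SOS quartic $f$.
\end{theorem}

\begin{proof}
Take $f$ from \eqref{eq:f}. By Lemma~\ref{lem:support}, $X\in\mathcal B_N$. By Lemma~\ref{lem:gauge},
\[
\|\A(X)-f\|=\|\sigma(\A(X)-f)\|=\|\A(EXE)-f^-\|.
\]
Since $EXE\succeq0$, Lemma~\ref{lem:far} gives the lower bound. The upper bound is Proposition~\ref{prop:upper}(a), because $2\sqrt6<5$.
\end{proof}

The same instances limit methods that only decide whether a form is SOS and return no certificate.

\begin{corollary}\label{cor:decide}
Suppose a spectral method makes all its choices, including its final answer, from the inner products and entrywise $\ell_p$-norms of stored objects and the eigenvalues of stored matrices. Within $N$ rounds it gives the same answer on $f$ and $f^-$. Yet $f$ is SOS, while $f^-$ has distance at least $\|f^-\|/(16(N+2))$ from the SOS cone.
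\end{corollary}

\begin{proof}
Conjugation by $E$ fixes diagonal matrices and respects products, and $\sigma$ commutes with sign-invariant maps. Induct on the operations, using Lemmas~\ref{lem:support} and~\ref{lem:gauge}. Whenever the run on $f$ stores $p$ or $X$, the run on $f^-$ stores $\sigma p$ or $EXE$. All observed numbers agree, so the next choices agree. The distance bound follows from Lemma~\ref{lem:far} and $\|f^-\|=\|f\|$.
\end{proof}

\section{Lower Bounds for Programs of Fixed Size}\label{sec:fixed}

Theorem~\ref{thm:main} leaves room for a better rate once $N$ is much larger than $n$. We now exclude this for the lifting-free iteration and for splitting schemes. Fix $n\ge4$ and $d\ge2$, and let $\Sigma_1$ be the set of SOS forms with $R(f)\le1$. Constants in this section may depend on $n$ and $d$.

\subsection{Nearby Forms with Distant Approximate Gram Matrices}

Call the first four variables $x,y,u,v$. Put $\zeta=x+\mathrm iy$, $r=x^2+y^2$, and $w=x^{d-2}$. Define the SOS quartics
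\begin{align*}
F_1&=\tfrac14|\zeta^2-4v\bar\zeta|^2+\tfrac34\bigl(r-\tfrac43(u^2+v^2)\bigr)^2,\\
F_2&=\tfrac12|\zeta^2-2v\bar\zeta|^2+\tfrac12(r-2u^2)^2+\tfrac83u^2v^2.
\end{align*}
Expansion gives
\begin{equation}\label{eq:identity}
F_1-\tfrac43v^4=F_2-\tfrac23u^4
=r^2-2v\re\zeta^3+2(v^2-u^2)r+\tfrac83u^2v^2+\tfrac43u^4.
\end{equation}

Let $\pi(X)$ be the principal submatrix indexed by the monomials in $x,y$ alone. Let $T(s)$ be the matrix, with the same indices, of the decomposition
\[
w^2r^2=(1-s)(wr)^2+s(w\re\zeta^2)^2+s(w\im\zeta^2)^2.
\]
The three forms being squared are linearly independent, so the affine map $T$ is injective. The segments $\mathcal T_1=T([0,\frac14])$ and $\mathcal T_2=T([\frac12,1])$ are therefore disjoint.

\begin{lemma}\label{lem:rigid}
Every Gram matrix $X$ of $w^2F_1|_{v=0}$ has $\pi(X)\in\mathcal T_1$. Every Gram matrix $X$ of $w^2F_2|_{u=0}$ has $\pi(X)\in\mathcal T_2$.
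\end{lemma}

\begin{proof}
Factor $X$ to obtain a decomposition into squares. Comparing highest powers shows that the forms being squared involve no variable absent from the sum. Comparing lowest powers of $x$ shows that they are divisible by $w$. Cancel $w$, and set $u=1$ in the first case and $v=1$ in the second. The two sums become
\[
r^2-2r+\tfrac43\qquad\text{and}\qquad r^2-2\re\zeta^3+2r.
\]
Write the vector of polynomials being squared as
\[
\mathbf a\,r+\re(\mathbf b\,\zeta^2)+\re(\mathbf c\,\zeta)+\mathbf e,
\]
with real vectors $\mathbf a,\mathbf e$ and complex vectors $\mathbf b,\mathbf c$. Let a dot denote the bilinear product and $|\cdot|$ the Hermitian norm. The quartic part of the sum of squares is
\[
\bigl(|\mathbf a|^2+\tfrac12|\mathbf b|^2\bigr)r^2
+2r\re\bigl((\mathbf a\cdot\mathbf b)\zeta^2\bigr)
+\tfrac12\re\bigl((\mathbf b\cdot\mathbf b)\zeta^4\bigr).
\]
It equals $r^2$, so $\mathbf a\cdot\mathbf b=\mathbf b\cdot\mathbf b=0$ and $|\mathbf a|^2=1-s$, where $s=\frac12|\mathbf b|^2\in[0,1]$. Thus $\mathbf a,\re\mathbf b,\im\mathbf b$ are orthogonal, with squared norms $1-s,s,s$. This says that $\pi(X)=T(s)$.

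Expand the remaining terms in the basis $r^j\re\zeta^l$, $r^j\im\zeta^l$. The coefficients of $1$, $r$, and $\re\zeta^3$ are
\[
|\mathbf e|^2,\qquad \tfrac12|\mathbf c|^2+2\,\mathbf a\cdot\mathbf e,\qquad \re(\mathbf b\cdot\mathbf c).
\]
In the first case $|\mathbf e|^2=\frac43$ and $\mathbf a\cdot\mathbf e\le-1$. Cauchy--Schwarz gives $|\mathbf a|^2\ge\frac34$, so $s\le\frac14$. In the second case $\mathbf e=0$, $|\mathbf c|=2$, and $\re(\mathbf b\cdot\mathbf c)=-2$. Hence $|\mathbf b|\ge1$, so $s\ge\frac12$.
\end{proof}

\begin{proposition}\label{prop:pair}
There are constants $\Delta,M,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $f_1,f_2\in\Sigma_1$ with $\|f_1-f_2\|\le M\varepsilon$ such that
\[
X_i\succeq0,\quad\|\A(X_i)-f_i\|\le\varepsilon\quad(i=1,2)
\qquad\Longrightarrow\qquad\|X_1-X_2\|\ge\Delta.
\]
\end{proposition}

\begin{proof}
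\textbf{Step 1.} Let $3\Delta_0=\dist(\mathcal T_1,\mathcal T_2)$. There is $\kappa>0$ such that, for $X\succeq0$,
\begin{equation}\label{eq:robust}
\begin{aligned}
\|(\A(X)-w^2F_1)|_{v=0}\|\le2\kappa&\ \Longrightarrow\ \dist(\pi(X),\mathcal T_1)\le\Delta_0,\\
\|(\A(X)-w^2F_2)|_{u=0}\|\le2\kappa&\ \Longrightarrow\ \dist(\pi(X),\mathcal T_2)\le\Delta_0.
\end{aligned}
\end{equation}
Indeed, suppose the first implication fails along a sequence $\kappa\to0$. In the offending matrices, set to zero the rows and columns of monomials containing $v$. This preserves $\pi(X)$ and positive semidefiniteness, and the images under $\A$ now converge to $w^2F_1|_{v=0}$. The matrices are bounded, because $\A$ vanishes on no nonzero positive semidefinite matrix. A limit point contradicts Lemma~\ref{lem:rigid}. The second implication is proved in the same way.

\textbf{Step 2.} Choose $C$ so large that the binary forms
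\[
S_1=\kappa x^{2d}-\tfrac43w^2v^4+Cv^{2d},\qquad
S_2=\kappa x^{2d}-\tfrac23w^2u^4+Cu^{2d}
\]
are nonnegative, and hence SOS. The forms $\Phi_i=w^2F_i+S_i$ are SOS, and \eqref{eq:identity} gives
\[
\Phi_1-\Phi_2=C(v^{2d}-u^{2d}).
\]
We have $S_1|_{v=0}=S_2|_{u=0}=\kappa x^{2d}$, and setting a variable to zero does not increase the norm. So \eqref{eq:robust} yields
\begin{equation}\label{eq:robust2}
X\succeq0,\quad\|\A(X)-\Phi_i\|\le\kappa
\qquad\Longrightarrow\qquad\dist(\pi(X),\mathcal T_i)\le\Delta_0.
\end{equation}

\textbf{Step 3.} For $t\in(0,1]$, put $\Phi_i^t=\Phi_i(x,y,tu,tv)$. On matrices this substitution acts by $X\mapsto D_tXD_t$. Here $D_t$ is diagonal, with entry $t^k$ at a monomial of total degree $k$ in $u,v$. Therefore
\[
R(\Phi_i^t)\le B:=\max_iR(\Phi_i),\qquad
\|\Phi_1^t-\Phi_2^t\|=\sqrt2\,Ct^{2d}.
\]
Suppose $X_i\succeq0$ and $\|\A(X_i)-\Phi_i^t\|\le\kappa t^{2d}$. Undoing the substitution multiplies each coefficient by at most $t^{-2d}$, so \eqref{eq:robust2} applies to $D_t^{-1}X_iD_t^{-1}$. This matrix has the same image under $\pi$ as $X_i$. Hence
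\[
\|X_1-X_2\|\ge\|\pi(X_1)-\pi(X_2)\|\ge\Delta_0.
\]
Take $f_i=\Phi_i^t/B$ and $\varepsilon=\kappa t^{2d}/B$. The claim follows with $\varepsilon_0=\kappa/B$, $M=\sqrt2\,C/\kappa$, and $\Delta=\Delta_0/B$.
\end{proof}

\subsection{Stability and Splitting Schemes}

\begin{theorem}[Accuracy Against Stability]\label{thm:stable}
Let $n\ge4$ and $d\ge2$. There is $c>0$ such that, for every $\Lambda\ge1$, each $\Lambda$-Lipschitz map from $\Sigma_1$ to the positive semidefinite cone has residual greater than $c/\Lambda$ at some $f\in\Sigma_1$. With $Q=I$, $\Psi=\frac12\|\cdot\|^2$, and $\rho=1/(4\Lambda^2)$, the map $f\mapsto X_\rho$ is $\Lambda$-Lipschitz and has residual at most $1/(2\Lambda)$ on $\Sigma_1$.
\end{theorem}

\begin{proof}
Put $c=\min\{\varepsilon_0,\Delta/(2M)\}$ and apply Proposition~\ref{prop:pair} with $\varepsilon=c/\Lambda$. The outputs at $f_1$ and $f_2$ are within $\Lambda M\varepsilon<\Delta$ of each other. One of them must therefore have residual greater than $\varepsilon$. The last claim is Proposition~\ref{prop:upper}(b).
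\end{proof}

A \emph{splitting scheme} starts from $Z_0=0$. It obtains $Z_k$ by applying one of the following maps to a convex combination of $Z_0,\dots,Z_{k-1}$:
\begin{enumerate}
\item a nonexpansive map that does not depend on $f$, such as $\Pp$ or $2\Pp-I$;
\item a map $Y\mapsto\A^\dagger f+W(Y-\A^\dagger f)$, where $W$ is linear and $\|W\|\le1$.
\end{enumerate}
After $N$ steps it returns $\Pp$ of a convex combination of its iterates. The weights, the operators $W$, and the order of the maps must not depend on $f$.

Maps of the second type include the projection onto $\{X:\A(X)=f\}$, all proximal maps of the objective as a function of $X$, their reflections, and nonexpansive gradient steps. The class thus contains alternating projections, projected gradient, and Douglas--Rachford splitting, which is equivalent to ADMM with a fixed penalty. It also contains their averaged and anchored variants.

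\begin{corollary}\label{cor:split}
For fixed $n\ge4$ and $d\ge2$, the best worst-case residual on $\Sigma_1$ of an $N$-step splitting scheme is $\Theta(1/N)$.
\end{corollary}

\begin{proof}
Since $\|(I-W)\A^\dagger\|\le2$, induction shows that $Z_k$ is $2k$-Lipschitz in $f$. Theorem~\ref{thm:stable} gives the lower bound.

For the upper bound, let $\mathcal P_f$ be the affine projection above and set $V=(2\mathcal P_f-I)\circ(2\Pp-I)$. This map is nonexpansive and fixes every Gram matrix of $f$. The Halpern iteration $H_0=0$, $H_{k+1}=\frac{k+1}{k+2}V(H_k)$ satisfies $\|H_k-V(H_k)\|\le2R(f)/(k+1)$ \cite{Lie}. With $X=\Pp(H_k)$ we have $H_k-V(H_k)=2(X-\mathcal P_f(2X-H_k))$. Hence $X$ has residual at most $\|\A\|R(f)/(k+1)$ after $2k$ steps.
\end{proof}

\subsection{The Lifting-Free Iteration}

Adaptive restarts can make the output discontinuous in $f$, so Theorem~\ref{thm:stable} does not apply to \eqref{eq:iter}. We use instead a bound on the speed of the iterates. It comes from the standard energy estimate for inertial methods; see, for example, \cite{CD}. Let
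\[
\Omega_\Psi=\max\{\Psi(X):X\succeq0,\ \|X\|\le1\}-\min\Psi.
\]

\begin{lemma}\label{lem:speed}
For $f\in\Sigma_1$, every run of \eqref{eq:iter} satisfies $\|\mu_k\|,\|\nu_k\|\le(k+1)\sqrt{2\Omega_\Psi}$.
\end{lemma}

\begin{proof}
Convexity and $L$-smoothness give, for every $\mu$,
\[
G(\mu_{k+1})+\tfrac L2\|\mu_{k+1}-\mu\|^2\le G(\mu)+\tfrac L2\|\nu_k-\mu\|^2.
\]
Take $\mu=\mu_k$ and use $\beta_k\in[0,1]$. The energy $G(\mu_k)+\frac L2\|\mu_k-\mu_{k-1}\|^2$ is then nonincreasing. By \eqref{eq:gap} and $L\ge1$, every step has length at most $\sqrt{2\Omega_\Psi}$. Summing the steps proves both bounds.
\end{proof}

\begin{theorem}[Limits of Lifting-Free Regularization]\label{thm:dual}
Fix $n\ge4$, $d\ge2$, and a continuous $1$-strongly convex penalty $\Psi$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for every $N$, some $f\in\Sigma_1$ has the following property. For all $Q\succ0$, all $\rho>0$, and all momentum sequences in $[0,1]$, the matrices $X(\mu_k)$ and $X(\nu_k)$ with $k\le N$ have residual greater than $c/(N+1)$.
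\item[(b)] For each $Q\succ0$ there is $c'>0$ such that, for every $\rho\in(0,1]$, some $f\in\Sigma_1$ satisfies
\[
\tfrac12\ip{\A(X_\rho)-f}{Q(\A(X_\rho)-f)}\ge c'\rho.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f_1,f_2$ from Proposition~\ref{prop:pair}, with $\varepsilon\le\varepsilon_0$ to be chosen. The map $\mu\mapsto X(\mu)$ does not depend on $f$, $Q$, or $\rho$. If $X(\mu^{(i)})$ has residual at most $\varepsilon$ for $f_i$, for both $i=1,2$, then \eqref{eq:mono} gives
\begin{equation}\label{eq:large}
\Delta^2\le\bigl(\|\mu^{(1)}\|+\|\mu^{(2)}\|\bigr)(M+2)\varepsilon.
\end{equation}

(a) Choose $c\in(0,\varepsilon_0]$ with $2\sqrt{2\Omega_\Psi}\,(M+2)c<\Delta^2$, and put $\varepsilon=c/(N+1)$. Suppose each of $f_1,f_2$ admitted parameters that reach residual $\varepsilon$ within $N$ steps. Then Lemma~\ref{lem:speed} would contradict \eqref{eq:large}. Hence one of the two forms has the stated property.

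(b) Suppose both regularized minimizers have residual at most $\varepsilon$. By \eqref{eq:kkt}, their multipliers $\mu^\star$ have norm at most $\|Q\|\varepsilon/\rho$. Then \eqref{eq:large} gives $\Delta^2\le2\|Q\|(M+2)\varepsilon^2/\rho$. This fails when $\varepsilon$ is a sufficiently small constant times $\sqrt\rho$. For that choice, one of the two objective values exceeds $\frac12\lambda_{\min}(Q)\varepsilon^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For noise-free quartic SOS regression with $Q=I$ and sufficiently many variables, spectral methods have optimal residual $\Theta(R(f)/N)$. The corresponding objective error of a certified SOS fit is $\Theta(R(f)^2/N^2)$. With the parameters of Proposition~\ref{prop:upper}(c), the lifting-free iteration of \cite{MDJ} comes within a factor $O(\log N)$ of this residual. Within the spectral class, adaptive regularization and other dual solvers can therefore gain at most that factor in the worst case. For the lifting-free iteration with constant $\rho$, and for nonexpansive splitting schemes, the order $1/N$ is already forced by quartic forms in four variables, whose Gram matrices are $10\times10$.

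\textbf{Future Work.} Theorem~\ref{thm:main} is proved only for quartics, and it does not cover dense random initializations. The constants in Section~\ref{sec:fixed} come from a compactness argument, and explicit values would show at which accuracy those bounds take effect. Proposition~\ref{prop:pair} uses two auxiliary variables, so our results do not determine the trade-off between accuracy and stability for binary and ternary forms.

\end{document}
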